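# A Short Proof of the Gaussian Splitting Criterion for the CART Decision Tree in Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The dsCART algorithm of Rutkowski, Jaworski, Pietruczuk and Duda splits a node when the sample Gini gains of two attributes differ by more than a Gaussian threshold. Their proof of this rule expands the gain in $2K-1$ parameters, where $K$ is the number of classes, and bounds the resulting variances and covariances one by one. We give a proof without derivatives or covariances. The weighted Gini index is an average of independent squared errors lying in $[0,2]$, minus a nonnegative term with mean at most $2/n$. The one-dimensional Central Limit Theorem then yields the result, even for a smaller threshold that does not depend on $K$. The same observation shows that the original threshold is valid for every sample size when the confidence level is at least $0.9$.

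*Keywords:* Data streams, decision trees, CART, Gini index, Brier score

## 1. Introduction

A decision tree classifies data by testing one attribute in each node. The CART algorithm [2] picks the attribute with the largest Gini gain. When the data form a stream, the gains must be estimated from the $n$ elements that have reached the node. Algorithms descended from the Hoeffding Tree [5] therefore wait until one estimate exceeds another by a threshold. The following approaches to choosing this threshold are the closest to our subject.

a) Rutkowski, Jaworski, Pietruczuk and Duda [13], developing an idea of Jin and Agrawal [9], used the multivariate delta method. Write $g^i$ for the true Gini gain of attribute $a^i$, $\bar g^i$ for its estimate, and $z_{(1-\alpha)}$ for the standard normal quantile of order $1-\alpha$. Their main result is the following.

**Theorem 1** ([13, Theorem 2]). *Put*

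$$\epsilon_{G,K}=z_{(1-\alpha)}\sqrt{\frac{2Q(K)}{n}},\qquad Q(K)=5K^2-8K+4. \tag{1}$$

*If $\bar g^x-\bar g^y>\epsilon_{G,K}$, then $g^x>g^y$ at confidence level $1-\alpha$.*

Zhou, Zhou and Hooker [16] also apply the delta method to a difference of Gini indices, but they estimate the variance from the data.

b) McDiarmid's inequality was applied to the Gini gain in [14], and with a sharper constant in [12]. It controls the distance between an estimate and its expectation. De Rosa and Cesa-Bianchi [4] added a bound on the bias for two classes; see also [8]. These results concern other thresholds and do not imply Theorem 1 (see section 5).

c) Amoukou, Mishra and Veloso [1] replace the comparison of two gains by a sequential test. It is based on differences of bounded prediction losses, such as the Brier score.

This paper contributes the following.

i. We prove Theorem 1 for any number of classes from one elementary identity. The whole argument is in Appendix A and uses no result of [13].

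ii. The same proof allows the factor $\sqrt{2Q(K)}$, which is at least $4$, to be replaced by $2$.

iii. The argument in [13] is a large-sample approximation. As a supplement, we show that Theorem 1 holds for every $n$ if $\alpha\le 0.1$, and that some such restriction on $\alpha$ is necessary.

The ingredients are classical. The Gini index is interpreted as a squared-error (Brier [3]) loss in [2]. The decomposition in Lemma 1 is a form of Murphy's partition of the Brier score [11], whose bias was studied by Ferro and Fricker [6]. Comparing an empirical minimum with the empirical loss at the true minimizer is standard in stochastic programming [15]. Our contribution is to show that these ideas remove the calculations from the proof of Theorem 1.

Section 2 fixes the notation and section 3 states the results. Section 4 treats splits chosen from the data. Section 5 compares the proofs and section 6 concludes.

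## 2. The Gini gain in the CART algorithm

We work in a single node. As in [13], the elements $s_m=(v_m,k_m)$, $m=1,\dots,n$, are independent and identically distributed. Here $v_m$ is the vector of attribute values and $k_m\in\{1,\dots,K\}$ is the class, with $K\ge2$.

Let $\|\cdot\|$ be the Euclidean norm in $\mathbb R^K$ and let $e_1,\dots,e_K$ be the standard basis. For probability vectors $q$ and $c$,

$$Gini(q)=1-\|q\|^2,\qquad \|q-c\|^2\le\|q\|^2+\|c\|^2\le 2. \tag{2}$$

For each attribute $a^i$ fix a *split*, that is, a partition of its values into a left side $L$ and a right side $R$. In [13, (20)–(22)] this is the partition with the largest true gain, but any fixed partition will do.

For $b\in\{L,R\}$, let $p^i_b$ be the probability of side $b$ and let $\mu^i_b$ be the vector of class probabilities on that side. Let $\mu=p^i_L\mu^i_L+p^i_R\mu^i_R$ be the vector of class probabilities in the node. The weighted Gini index and the Gini gain are

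$$w^i=\sum_{b}p^i_b\,Gini(\mu^i_b),\qquad g^i=Gini(\mu)-w^i. \tag{3}$$

A bar marks the same quantity computed from sample frequencies. A side of weight zero is given an arbitrary probability vector. Since $\mu$ and $\bar\mu$ do not depend on the attribute,

$$g^x-g^y=w^y-w^x,\qquad \bar g^x-\bar g^y=\bar w^y-\bar w^x. \tag{4}$$

## 3. Main Results

The true gains are not random, so Theorem 1 is a statement about the probability of a *wrong decision*: the event that $\bar g^x-\bar g^y>\epsilon_{G,K}$ although $g^x\le g^y$. Define the estimation error

$$\Delta=(\bar g^x-\bar g^y)-(g^x-g^y). \tag{5}$$

A wrong decision forces $\Delta>\epsilon_{G,K}$. Theorem 1 therefore follows from the confidence bound

$$P(\Delta\ge\epsilon_{G,K})\le\alpha. \tag{6}$$

This is also the bound sought in [13, (A.18), (A.23)], where it is derived by a normal approximation for large $n$. As in [13, section 5] we take $0<\alpha<1/2$, the range in which the threshold is positive. Let $\Phi$ be the standard normal distribution function.

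**Theorem 2.** *For any distribution of the data, any $K\ge2$ and any $t>0$,*

$$\lim_{n\to\infty}P(\sqrt n\,\Delta\ge t)\le 1-\Phi(t/2). \tag{7}$$

*Consequently, for each $\alpha\in(0,1/2)$, inequality (6), and with it Theorem 1, holds for all sufficiently large $n$.*

The proof is given in Appendix A.

**Remark 1.** Taking $t=2z_{(1-\alpha)}$ shows that the threshold $2z_{(1-\alpha)}/\sqrt n$ already has asymptotic confidence level at least $1-\alpha$. For a given difference of gains, it needs $Q(K)/2\ge4$ times fewer elements than (1).

Theorem 2 recovers the result of [13]. The next theorem goes further by removing the large-sample assumption.

**Theorem 3.** *For any distribution of the data, any $K\ge 2$, $n\ge1$ and $\epsilon>0$,*

$$P(\Delta\ge\epsilon)\le\exp\left(\frac12-\frac{n\epsilon^2}{8}\right). \tag{8}$$

*Consequently, if $0<\alpha\le0.1$, then inequality (6), and with it Theorem 1, holds for every $n$.*

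The proof is given in Appendix B. This range includes every value of $\alpha$ used in the examples and experiments of [13].

**Example 1.** Take $K=3$, $\alpha=0.05$ and $\bar g^x-\bar g^y=0.116$, as in [13, Example 2]. Threshold (1) permits a split from $n=10054$ on. The asymptotic threshold of Remark 1 permits it from $n=805$. Inequality (8) gives the non-asymptotic threshold $\sqrt{(8\ln(1/\alpha)+4)/n}$, which permits it from $n=2079$.

**Example 2.** Theorem 1 cannot hold for all $n$ and all $\alpha<1/2$ simultaneously. Let $K=2$ and $n=3$. Let the class, $a^x$ and $a^y$ be independent binary variables, the first two uniform and the third equal to $1$ with probability $0.01$. Then $g^x=g^y=0$.

With probability at least $(3/4)^2\cdot0.99^3>0.54$, the sample contains both classes and both values of $a^x$, but only one value of $a^y$. In that case $\bar g^x\in\{1/9,4/9\}$ and $\bar g^y=0$. For $\alpha=0.49$ we have $\epsilon_{G,2}<0.06<1/9$. Hence a wrong decision has probability greater than $\alpha$.

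## 4. Application to the dsCART Algorithm

Theorems 1–3 compare two fixed splits, whereas the dsCART algorithm selects splits from the sample. Suppose that the attributes have $N<\infty$ candidate splits in total. For each attribute $a^i$, let the fixed split of section 2 be one with the largest true gain. Let $\hat g^i\ge\bar g^i$ be the largest sample gain of any split of $a^i$.

First, fix $a^x$ and $a^y$, and suppose that the best split of $a^x$ is unique up to exchanging the sides. By the strong law of large numbers, almost surely $\hat g^x=\bar g^x$ for all large $n$, and then $\hat g^x-\hat g^y\le\bar g^x-\bar g^y$. So Theorem 2 remains true with $\hat g$ in place of $\bar g$ and $\limsup$ in place of $\lim$.

Second, drop the uniqueness assumption, and let $a^x$ and $a^y$ be the attributes with the largest and second largest $\hat g^i$. Fix a split $B$ with the largest true gain overall. Suppose that $\hat g^x-\hat g^y>\epsilon_{G,K}$ but $a^x$ is not a best attribute. Then $B$ belongs to another attribute, so its sample gain is at most $\hat g^y$. Thus one of the $N$ fixed comparisons with $B$ gives a wrong decision. By (8), this has probability at most

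$$N\exp\left(\frac12-\frac{Q(K)\,z_{(1-\alpha)}^2}{4}\right). \tag{9}$$

For example, if $\alpha=10^{-5}$, then $z_{(1-\alpha)}>4.26$, and (9) is below $\alpha$ for all $K\ge2$ and $N\le10^{10}$.

Like Theorem 1, these statements concern one test at a given $n$. Repeated testing as data arrive is a separate problem, discussed in [1].

## 5. Comparison with earlier results

The only earlier proof of Theorem 1 known to us is that of [13], which takes 35 numbered formulas. It approximates $2K-1$ frequencies by normal variables, expands the gain by Taylor's Theorem, computes the partial derivatives, and bounds five families of variance and covariance terms. The delta-method analysis in [16] uses a $4K$-dimensional limit theorem and its covariance matrix.

Appendix A needs one expansion of a square, the variance of a sample mean, and the limit theorem for one bounded scalar variable. The variance calculation of [13] is replaced by the fact that a variable in $[-2,2]$ has variance at most $4$.

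There is also a difference in rigor. Formula (A.17) of [13] adds the variances of $\bar g^x$ and $\bar g^y$ without a covariance term, although both come from the same sample. We take the difference element by element, so any dependence between the attributes is allowed.

Thresholds derived from McDiarmid's inequality [4, 8, 12, 14] remain above a fixed multiple of $n^{-1/2}$ as $\alpha\to1/2$, while $\epsilon_{G,K}\to0$. They therefore cannot give Theorem 1 on its whole range. Theorem 3 follows the deviation-plus-bias scheme of [4, 8], and we claim no novelty for that scheme or for its bounded-difference constant. Lemma 1 supplies a bias bound of order $1/n$, small enough to reach the threshold (1).

## 6. Conclusions

Up to a term whose mean absolute value is of order $1/n$, the difference of two sample Gini gains is an average of independent variables in $[-2,2]$. This fact proves the splitting theorem of [13] and removes the number of classes from its threshold. It also makes the theorem exact at the usual confidence levels.

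## Appendix A. Proof of Theorem 2

The lemma concerns a single attribute, so we omit the index $i$. Let $b_m\in\{L,R\}$ be the side on which $s_m$ falls, and put

$$\ell_m=\|e_{k_m}-\mu_{b_m}\|^2,\qquad r=\sum_b\bar p_b\,\|\bar\mu_b-\mu_b\|^2\ge0.$$

The variable $\ell_m$ is a fixed function of $s_m$, and $0\le\ell_m\le2$ by (2).

**Lemma 1.** *We have*

$$E\ell_m=w,\qquad \frac1n\sum_{m=1}^n\ell_m=\bar w+r,\qquad Er\le\frac2n .$$

*Proof.* For probability vectors $q$ and $c$,

$$\sum_{k=1}^K q_k\|e_k-c\|^2=1-2\langle q,c\rangle+\|c\|^2=Gini(q)+\|q-c\|^2. \tag{A.1}$$

Take $c=\mu_b$. Setting $q=\mu_b$ and summing over $b$ with weights $p_b$ gives the first claim. Setting $q=\bar\mu_b$ and summing with weights $\bar p_b$ gives the second.

For the third claim, condition on $b_1,\dots,b_n$. If side $b$ contains $n_b=n\bar p_b>0$ elements, then $\bar\mu_b$ is an average of $n_b$ independent vectors $e_{k_m}$ with mean $\mu_b$. The conditional expectation of $\|\bar\mu_b-\mu_b\|^2$ is therefore $Gini(\mu_b)/n_b\le1/n_b$. Hence each of the two sides contributes at most $1/n$ to $Er$. □

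*Proof of Theorem 2.* The variables $Z_m=\ell^y_m-\ell^x_m$ are independent and identically distributed. They lie in $[-2,2]$, so their standard deviation $\sigma$ is at most $2$. By (4) and Lemma 1,

$$\Delta=\frac1n\sum_{m=1}^n(Z_m-EZ_m)+r^x-r^y. \tag{A.2}$$

Since $E|\sqrt n\,(r^x-r^y)|\le4/\sqrt n\to0$, the Central Limit Theorem and Slutsky's lemma show that $\sqrt n\,\Delta$ converges in distribution to $\sigma U$, where $U$ is standard normal. Thus for $t>0$, also when $\sigma=0$,

$$P(\sqrt n\,\Delta\ge t)\longrightarrow P(\sigma U\ge t)\le1-\Phi(t/2).$$

This is (7). Finally, $Q(K)=K^2+4(K-1)^2\ge8$, so $t=z_{(1-\alpha)}\sqrt{2Q(K)}\ge4z_{(1-\alpha)}>0$. For this $t$ the limit is at most $1-\Phi(2z_{(1-\alpha)})<\alpha$, which gives (6) for all large $n$. □

## Appendix B. Proof of Theorem 3

This appendix is not needed for Theorem 2. It uses two published inequalities.

- *McDiarmid's inequality* [10]. Let $F$ be a function of $n$ independent variables that changes by at most $d$ when any one of them is changed. Then $P(F-EF\ge u)\le\exp(-2u^2/(nd^2))$ for $u>0$.
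- *Gordon's inequality* [7]. For $z>0$ we have $1-\Phi(z)\ge e^{-z^2/2}\big/\big(\sqrt{2\pi}\,(z+1/z)\big)$.

*Proof.* By (A.1),

$$n\bar w=\min_{c_L,c_R}\sum_{m=1}^n\|e_{k_m}-c_{b_m}\|^2,$$

where the minimum is over pairs of probability vectors. Each summand lies in $[0,2]$. Changing one element therefore changes $\bar w$ by at most $2/n$, and by (4) it changes $\Delta$ by at most $4/n$. Also $E\Delta\le Er^x\le2/n$ by (A.2). For $2/n<\epsilon\le1$, McDiarmid's inequality gives

$$P(\Delta\ge\epsilon)\le\exp\left(-\frac n8\Big(\epsilon-\frac2n\Big)^2\right)\le\exp\left(\frac\epsilon2-\frac{n\epsilon^2}8\right)\le\exp\left(\frac12-\frac{n\epsilon^2}8\right).$$

For $\epsilon\le2/n$ the right side of (8) is at least $1$. For $\epsilon>1$ the left side is zero. Indeed, expanding (3) gives $g=p_Lp_R\|\mu_L-\mu_R\|^2\in[0,1/2]$, and likewise for $\bar g$, so $\Delta\le\bar g^x+g^y\le1$. This proves (8).

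Now let $\alpha\le0.1$, so that $z=z_{(1-\alpha)}>1.25$. Since $\epsilon_{G,K}\ge4z/\sqrt n$, inequality (8) and Gordon's inequality give

$$\frac{P(\Delta\ge\epsilon_{G,K})}{\alpha}\le\frac{e^{1/2-2z^2}}{1-\Phi(z)}\le\sqrt{2\pi e}\,\Big(z+\frac1z\Big)e^{-3z^2/2}.$$

Both $ze^{-3z^2/2}$ and $z^{-1}e^{-3z^2/2}$ decrease for $z\ge1$. At $z=1.25$ the right side is less than $4.14\cdot2.05\cdot0.096<1$. Hence (6) holds. □

## References

[1] S.I. Amoukou, S. Mishra, M. Veloso, Correcting split selection in online decision trees via anytime-valid inference, arXiv:2605.31239, 2026.

[2] L. Breiman, J. Friedman, R. Olshen, C. Stone, Classification and Regression Trees, Wadsworth, Belmont, CA, 1984.

[3] G.W. Brier, Verification of forecasts expressed in terms of probability, Monthly Weather Review 78 (1950) 1–3.

[4] R. De Rosa, N. Cesa-Bianchi, Confidence decision trees via online and active learning for streaming data, Journal of Artificial Intelligence Research 60 (2017) 1031–1055. Earlier version: arXiv:1604.03278.

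[5] P. Domingos, G. Hulten, Mining high-speed data streams, in: Proc. 6th ACM SIGKDD Internat. Conf. on Knowledge Discovery and Data Mining, 2000, pp. 71–80.

[6] C.A.T. Ferro, T.E. Fricker, A bias-corrected decomposition of the Brier score, Quarterly Journal of the Royal Meteorological Society 138 (2012) 1954–1960.

[7] R.D. Gordon, Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument, Annals of Mathematical Statistics 12 (1941) 364–366.

[8] M. Jaworski, P. Duda, L. Rutkowski, New splitting criteria for decision trees in stationary data streams, IEEE Transactions on Neural Networks and Learning Systems 29 (2018) 2516–2529.

[9] R. Jin, G. Agrawal, Efficient decision tree construction on streaming data, in: Proc. 9th ACM SIGKDD Internat. Conf. on Knowledge Discovery and Data Mining, 2003.

[10] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, London Math. Soc. Lecture Note Series 141, 1989, pp. 148–188.

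[11] A.H. Murphy, A new vector partition of the probability score, Journal of Applied Meteorology 12 (1973) 595–600.

[12] P.-H. Pham et al., MIST: Reliable streaming decision trees for online class-incremental learning via McDiarmid bound, arXiv:2605.11617, 2026.

[13] L. Rutkowski, M. Jaworski, L. Pietruczuk, P. Duda, The CART decision tree for mining data streams, Information Sciences 266 (2014) 1–15.

[14] L. Rutkowski, L. Pietruczuk, P. Duda, M. Jaworski, Decision trees for mining data streams based on the McDiarmid's bound, IEEE Transactions on Knowledge and Data Engineering 25 (2013) 1272–1279.

[15] A. Shapiro, Asymptotic analysis of stochastic programs, Annals of Operations Research 30 (1991) 169–186.

[16] Y. Zhou, Z. Zhou, G. Hooker, Approximation trees: Statistical stability in model distillation, arXiv:1808.07573, 2018.
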